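# Exact Denoising of Cyclic Signals with First and Second Order Differences Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergmann, Laus, Steidl and Weinmann denoise $\mathbb S^1$-valued data by minimizing a quadratic data term plus $\alpha\,\mathrm{TV}_1+\beta\,\mathrm{TV}_2$. Their algorithm finds a global minimizer if neighboring samples are less than $\pi/8$ apart and the parameters and step sizes are small. For one-dimensional signals one might expect dynamic programming to remove such restrictions. We show that no efficient method does so unless P = NP.

Let $\alpha,\beta$ be fixed positive rational multiples of $\pi$ with $\alpha<\pi/6$ or $\alpha>\pi/2$. Then it is NP-hard to compute the exact minimum, and to locate a minimizer up to an inverse polynomial distance, even for signals quantized to polynomially many levels. The signals can be arbitrarily dense if $\alpha$ is large enough. For small parameters the critical distance of neighboring samples is $\pi/2$. With any smaller bound and sufficiently small parameters the problem reduces to a convex one, and with any larger bound it is NP-hard.

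## 1 Introduction

Total variation (TV) regularization was introduced for real-valued images by Rudin, Osher and Fatemi [11]. Phases, directions and hue values lie on the circle $\mathbb S^1$, and TV models for such data were developed in [5, 13]. To reduce staircasing, Bergmann, Laus, Steidl and Weinmann [2] defined absolute cyclic second order differences $d_2$. For a signal $f\in(\mathbb S^1)^N$ they proposed to minimize

$$
J(x)=\frac12\sum_{i=1}^N d(x_i,f_i)^2+\alpha\,\mathrm{TV}_1(x)+\beta\,\mathrm{TV}_2(x). \tag{1}
$$

Here $d$ is the arc length distance, $\mathrm{TV}_1(x)=\sum_i d(x_i,x_{i+1})$ and $\mathrm{TV}_2(x)=\sum_i d_2(x_{i-1},x_i,x_{i+1})$. The model was later extended to product spaces [3], to other manifolds [1] and to total generalized variation [4].

The functional $J$ is not convex. By [2, Section 4.3], the cyclic proximal point algorithm with suitable small steps converges to a global minimizer if

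$$
d_\infty(f):=\max_i d(f_i,f_{i+1})<\frac\pi8 \tag{H1}
$$

and, for some $\varepsilon\in(0,\pi/16)$,

$$
\max\{\alpha,\beta\}\big(\mathrm{TV}_1(f)+\mathrm{TV}_2(f)\big)\le\varepsilon^2 . \tag{H2}
$$

For images some restriction is to be expected. Cremers and Strekalovskiy [5] showed that cyclic TV minimization with general data terms is NP-hard. Their argument rests on the Potts problem and needs at least two dimensions.

For signals the known results point the other way. Storath, Weinmann and Unser [12] minimize the first order cyclic model with $\ell^1$ data term exactly in time $O(KN)$ if the data take $K$ values. Dynamic programs for nonconvex first and second order models on trees are given in [8, 10], in general without a polynomial bound. The closest lower bound we know is due to Del Pia and Khajavirad [6], who proved that box-constrained quadratic programming is strongly NP-hard at treewidth two. In that problem the graph and all coefficients belong to the input. In (1) the graph is a chain, the coefficients are the same at every sample, and only $f$ can be chosen.

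In this paper we prove that minimizing (1) is nevertheless NP-hard. We fix $\alpha,\beta\in\pi\mathbb Q$ with $\beta>0$ and a bound $\eta$ on $d_\infty(f)$, in one of the following two cases:

- **Case A:** $0<\alpha<\pi/6$ and $\eta>\pi/2+2\alpha$.
- **Case B:** $\alpha>m\pi/2$ and $\eta>\pi/m$ for an integer $m\ge1$.

The hard signals are quantized to $K=N^{O(1)}$ equispaced levels. So, unless P = NP, there is no exact algorithm polynomial in $K$ and $N$, in contrast to [12]. Case B shows that (H1) alone does not make the problem tractable, whatever positive constant replaces $\pi/8$. From case A we derive that, under (H2) with small $\varepsilon$, polynomial solvability ends at $d_\infty(f)=\pi/2$. To our knowledge these are the first hardness results for TV-type denoising of one-dimensional cyclic signals. They concern the exact minimum and the position of minimizers. The minimal value is easy to approximate, see Remark 5.4.

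The proof builds a signal for which $2^n$ piecewise linear candidates have exactly the same energy. A small change of the first and last sample breaks the tie. Its effect passes along the signal and is multiplied by a rational factor at each linear piece. With suitable lengths of the pieces, the product of these factors recognizes exact covers. Encoding exact covers by products of primes is the classical idea behind the hardness of Subset Product [7]. The main work is to realize it within (1).

Section 2 fixes the notation and treats the tractable range. In Section 3 we encode exact covers by spaces of real-valued linear splines. Section 4 constructs data for which these spaces carry the competing minimizers. In Section 5 we return to the circle and prove the main theorem. Section 6 lists open questions.

## 2 The cyclic functional and its unwrapping

We represent points of $\mathbb S^1$ by real numbers and write $|t|_\circ:=\min_{j\in\mathbb Z}|t+2\pi j|$ and $t_+:=\max\{t,0\}$. *Edge* $i$ joins the samples $i$ and $i+1$. We set

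$$
(Dx)_i:=x_{i+1}-x_i\quad(1\le i<N),\qquad (D_2x)_i:=x_{i-1}-2x_i+x_{i+1}\quad(1<i<N).
$$

Thus $(D^{\mathrm T}p)_i=p_{i-1}-p_i$, where missing entries are zero. The unit vectors are $e_i$, and $\|\cdot\|$ is the Euclidean norm.

By [2, Proposition 2.5], $d_2(x_{i-1},x_i,x_{i+1})=|(D_2x)_i|_\circ$. Hence $J$ is the pointwise minimum of the strictly convex functions

$$
\tfrac12\|x-f+\theta_0\|^2+\alpha\|Dx+\theta_1\|_1+\beta\|D_2x+\theta_2\|_1, \tag{2}
$$

where the vectors $\theta_0,\theta_1,\theta_2$ have entries in $2\pi\mathbb Z$. We call these functions *branches*. The branch with zero shifts is denoted by $\tilde J$.

For signals, the unwrapping argument of [2] can be sharpened as follows.

**Proposition 2.1.** *Let $\alpha,\beta\ge0$ and $f\in\mathbb R^N$.*

*i) Every minimizer of $J$ has a representative $x$ with $\|x-f\|_\infty\le2\alpha+4\beta$ and $\|x-f\|^2\le2J(f)$.*

*ii) Let $f$ be represented such that $\|Df\|_\infty=d_\infty(f)$. If (H2) holds and $d_\infty(f)+2\varepsilon\le\pi/2$, then the minimizer of $\tilde J$ is the only minimizer of $J$ modulo $2\pi$.*

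*Proof.* i) Choose $x$ with $\|x-f\|_\infty\le\pi$. Then $\frac12\|x-f\|^2\le J(x)\le J(f)$. Some branch with $\theta_0=0$ agrees with $J$ at $x$. Since this branch majorizes $J$, it is minimized by $x$. Therefore $f-x=\alpha D^{\mathrm T}p+\beta D_2^{\mathrm T}z$ with $\|p\|_\infty,\|z\|_\infty\le1$, which gives the other bound.

ii) By i), $\|D(x-f)\|_\infty\le\sqrt2\,\|x-f\|\le2\varepsilon$. So $\|Dx\|_\infty\le\pi/2$ and $\|D_2x\|_\infty\le\pi$, whence $J(x)=\tilde J(x)$. As $J\le\tilde J$, the point $x$ minimizes $\tilde J$. ∎

Minimizing $\tilde J$ is a convex quadratic program. For inputs in $\pi\mathbb Q$ it can be solved exactly in polynomial time [9].

## 3 Spaces of ramps in $\mathbb R^N$

### 3.1 Ramps and their factors

A *letter* is a triple $(L,a,b)$ of positive integers for which there are $\kappa>0$ and $\rho\ne0$ such that

$$
a\,h_0^2+\sum_{i=1}^Lh_i^2=b\,h_L^2+\kappa\,(h_0-\rho h_L)^2 \tag{3}
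$$

for all affine sequences $h_0,\dots,h_L$. We call $L$ its *length*, $\rho$ its *factor* and $\ell:=L+a-b$ its *advance*. We need two families of letters.

**Lemma 3.1.** *i) For $j\ge2$, the triple $P_j:=\big(3j-1,\ \frac12(j-1)(3j-2),\ j\big)$ is a letter with $\rho=-\frac1{3j-2}$ and $\ell=\frac12j(3j-1)$.*

*ii) If $L^2+2=3(2w-1)^2$ and $w\ge2$, then $Q_w:=(L,w,w)$ is a letter with $\ell=L$. Every interval $[M,4M]$, $M\ge1$, contains such a $w$.*

*In both cases $\kappa$ and $\rho$ are rational.*

*Proof.* With $S:=\frac{(L-1)(2L-1)}{6L}$ and $S':=\frac{L^2-1}{6L}$, the left side of (3) equals

$$
(a+S)h_0^2+2S'h_0h_L+(1+S)h_L^2 .
$$

So (3) holds with $\kappa=a+S$ and $\rho=-S'/\kappa$ provided that $(a+S)(1+S-b)=S'^2$.

In i) we have $a=\frac{(L-1)(L-2)}6$ and $b=\frac{L+1}3$. This gives $a+S=(L-1)S'$ and $1+S-b=S'/(L-1)$.

In ii) the product is $(S+\frac12)^2-(w-\frac12)^2$, and $(S+\frac12)^2-S'^2=\frac{L^2+2}{12}$. Solutions are given by $L+(2w-1)\sqrt3=(1+\sqrt3)(2+\sqrt3)^i$, $i\ge1$. The resulting sequence $w=2,6,21,\dots$ grows by a factor of at most $4$ in each step. ∎

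A *word* is a sequence of letters $(L_\nu,a_\nu,b_\nu)$ with $b_\nu\le a_{\nu+1}$. Its advance is the sum of the advances of its letters, and its factor is the product of their factors. To *place* a word at an origin $o_0$, put $o_\nu:=o_{\nu-1}+\ell_\nu$ and assign to the $\nu$-th letter the *ramp*

$$
[\,o_{\nu-1}+a_\nu,\ o_\nu+b_\nu\,].
$$

This ramp has $L_\nu$ edges, and its end points are called *knots*. Consecutive ramps have distance $a_{\nu+1}-b_\nu$.

Let $UZ$ be a word whose last letter has $b\le W$ for an integer $W$. We place $U$ at $0$ and $Z$ at $\ell(U)+1$, so that one extra sample is inserted between them. Put

$$
N:=\ell(U)+\ell(Z)+1+W,\qquad g:=e_1+We_N .
$$

Let $V(U,Z)$ be the space of all $h\in\mathbb R^N$ which are affine on each ramp and satisfy $(Dh)_i=0$ on all other edges.

**Proposition 3.2.** *Let $\Pi$ be the orthogonal projection onto $V(U,Z)$. Let $U$ have $\nu_1$ letters, and put $\varpi_\nu:=\rho_1\cdots\rho_{\nu-1}$. Then*

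$$
\|\Pi g\|^2\le\Gamma:=W+\rho(U)^2+\sum_{\nu\le\nu_1}\frac{\varpi_\nu^2}{\kappa_\nu},
$$

*with equality if and only if $\rho(Z)=\rho(U)$.*

*Proof.* An element $h\in V(U,Z)$ is given by free parameters $\xi_0=h_1,\xi_1,\xi_2,\dots$, where $\xi_\nu$ is its value at the end of ramp $\nu$. Put $R_\nu:=\xi_{\nu-1}-\rho_\nu\xi_\nu$. For $\nu\le\nu_1$ and samples $i$ between the ramps $\nu$ and $\nu+1$, induction with (3) gives

$$
\sum_{j\le i}h_j^2=(i-o_\nu)\,\xi_\nu^2+\sum_{\nu'\le\nu}\kappa_{\nu'}R_{\nu'}^2 .
$$

The extra sample contributes $\xi_{\nu_1}^2$, and then the induction continues through $Z$. We obtain

$$
\|h\|^2=\xi_{\nu_1}^2+Wh_N^2+\sum_\nu\kappa_\nu R_\nu^2 .
$$

Further, $h_1=\rho(U)\xi_{\nu_1}+\sum_{\nu\le\nu_1}\varpi_\nu R_\nu$. Completing squares yields

$$
2\langle g,h\rangle-\|h\|^2=\Gamma-\big(\xi_{\nu_1}-\rho(U)\big)^2-W(h_N-1)^2-\sum_{\nu\le\nu_1}\kappa_\nu\Big(R_\nu-\frac{\varpi_\nu}{\kappa_\nu}\Big)^2-\sum_{\nu>\nu_1}\kappa_\nu R_\nu^2 .
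$$

The maximum of the left side over $V(U,Z)$ is $\|\Pi g\|^2$. The first sum can always be made zero by the choice of $\xi_0,\dots,\xi_{\nu_1-1}$. The last sum can be made zero exactly if $\xi_{\nu_1}=\rho(Z)h_N$. Hence all squares can vanish together if and only if $\rho(Z)=\rho(U)$. ∎

**Example 3.3.** For $U=Z=P_2$ and $W=2$ we have $N=13$, and the ramps are $[2,7]$ and $[8,13]$. The projection $\Pi g$ has the values $\frac38,-\frac14,1$ outside the interiors of the ramps, and $\|\Pi g\|^2=\frac{19}8=\Gamma$.

### 3.2 Encoding exact covers

The following problem, Exact Cover by 3-Sets, is NP-complete [7]. Given triples $C_1,\dots,C_n$ with union $\{1,\dots,n_0\}$, decide whether some of them partition this set. We describe a selection by $s\in\{\pm1\}^n$, where $s_r=1$ means that $C_r$ is selected.

From now on $\alpha,\beta,\eta$ and $m$ are fixed as in case A or B. Constants in $O(\cdot)$ may depend on them, and $o(1)$ refers to $n\to\infty$. By repeating triples we may assume that $n$ is sufficiently large.

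Choose $w\in[n^3,4n^3]$ and $W\in[w^3,4w^3]$ as in Lemma 3.1 ii), and put $k:=\lceil\sqrt W\rceil$. By the prime number theorem for arithmetic progressions, there are integers $j_1<\dots<j_{n_0}$ such that all $3j_q+16$ are primes in $[w/20,w/10]$. For each element $q$ put

$$
A_q:=P_{j_q+1}P_{j_q+2}P_{j_q+6},\qquad B_q:=P_{j_q}P_{j_q+4}P_{j_q+5}.
$$

The sets $\{1,2,6\}$ and $\{0,4,5\}$ form a classical Prouhet–Tarry–Escott pair: they have equal sums and equal sums of squares. Thus $\ell(A_q)=\ell(B_q)$. Let $A^r$ and $B^r$ be the concatenations of the $A_q$ and of the $B_q$ over $q\in C_r$.

Let $X:=Q_WQ_W$ in case A, and let $X$ be empty in case B. We define

$$
\begin{aligned}
F^+(A)&:=P_k\,A\,Q_w\,P_{2k}\,P_w, & G_r^+&:=F^+(A_1)\,X\,F^+(A^r),\\
F^-(B)&:=P_{2k}\,P_w\,P_k\,B\,Q_w, & G_r^-&:=F^-(A_1)\,X\,F^-(B^r),
\end{aligned}
$$

and $Z_s:=G_1^{s_1}\cdots G_n^{s_n}$. The word $U$ arises from $G_1^-\cdots G_n^-$ by replacing one occurrence of $B_q$ by $A_q$ for each $q$. In case A we also move, within $U$, one letter $Q_W$ of each $G_r^-$ to the front of that subword. Put $V_s:=V(U,Z_s)$.

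Corresponding words $F^+$ and $F^-$ have equal advance. Hence $N$ does not depend on $s$, and it is of order $nW$. Moreover, the position of the ramps of $G_r^\pm$ does not depend on the other signs. We call the ramps of $G_r^+$ and $G_r^-$ together *block* $r$, and we name its parts as follows.

- The ramps of corresponding words $F^+$ and $F^-$ form a *fork*. Each block has a left and a right fork.
- The last ramps $P_w$ and $Q_w$ of a fork end at the same sample and form its *junction*. We write $E$ for the $3w-1$ edges of $P_w$. The ramp $Q_w$ has $(2\sqrt3+o(1))w$ edges. It consists of $E$ and a set $E'$ of edges directly to the left of $E$.
- Every other ramp of a fork is *private* to the sign $+$ or $-$ of its word.
- In case A the two ramps of $X$ are the *flanks*. We denote their length by $\Lambda$, and put $\Lambda:=0$ in case B.

Finally, define $t_r$ such that the left junction of block $r$ ends at $t_r-\Lambda-W+w$. In case A, $t_r$ is the common knot of the flanks.

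**Lemma 3.4.** *All $UZ_s$ are words, and the following holds.*

*i) Any two ramps of $U$ and the blocks have distance at least $w/2$, unless they form a junction or a pair of flanks. Distinct knots have distance at least $w/25$.*

*ii) The first ramps of $F^+(A^r)$ and $F^-(B^r)$ lie at $t_r+\Lambda+(\frac12+o(1))W$ and $t_r+\Lambda+(5+o(1))W$, respectively.*

*iii) We have $\rho(Z_s)=\rho(U)$ if and only if $s$ is an exact cover.*

*Proof.* Within one word, the gap $a_{\nu+1}-b_\nu$ is zero inside $X$ and at least $w/2$ in front of $Q_w$. All other gaps are at least a constant times $w^2$, because $k=O(w^{3/2})$ and $a(P_k)=(\frac32+o(1))W$.

Next we compare the two words of a fork, measuring from its origin. Their advance is $\ell_F=(\frac{15}2+o(1))W$.

- In $F^+$, the ramps of $P_kAQ_w$ lie at $(\frac32+o(1))W$, and $P_{2k}$ lies at $\ell_F-(\frac32+o(1))w^2$.
- In $F^-$, the ramps of $P_{2k}P_w$ lie at $(6+o(1))W$. Those of $P_kBQ_w$ lie within $\ell(B)+O(k)\le w^2/50$ of $\ell_F$.

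All ramps and the sets $E'$ have at least $w/25$ edges. This proves i). Since the right fork has origin $t_r+\Lambda-W$, it also proves ii).

If $q$ lies in $n_q$ selected triples, then

$$
\frac{\rho(Z_s)}{\rho(U)}=\prod_q\Big(\frac{\rho(A_q)}{\rho(B_q)}\Big)^{n_q-1}.
$$

This equals $1$ for an exact cover. Otherwise take the largest $q$ with $n_q\ne1$. The prime $3j_q+16$ is the denominator of $\rho(P_{j_q+6})$. It exceeds the denominators of all other letters of $A_{q'},B_{q'}$ with $q'\le q$. So it does not cancel. ∎

## 4 Signals with prescribed minimizers

To each selection $s$ we assign a branch of $J$. Put $\chi:=\sum_re_{t_r}$ and $\chi^s:=\sum_{s_r=-1}e_{t_r}$. Let $J_s(x;f)$ be the branch (2) with $\theta_1=0$ and

$$
(\theta_0^s,\theta_2^s):=\begin{cases}(0,\ 2\pi\chi^s)&\text{in case A},\\ (2\pi\chi^s,\ 0)&\text{in case B}.\end{cases}
$$

So $s_r$ decides whether one second difference, or one data distance, is wrapped. We want data for which the minimizer of each $J_s$ lies in $V_s$ and all $2^n$ minima are equal.

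To control the quantization, call a family of numbers *tame* if it is computable in time $n^{O(1)}$ and, up to a fixed power of $\pi$, consists of fractions whose common denominator and numerators have size $n^{O(1)}$. Tameness is preserved under sums of polynomially many terms, absolute values, products of two terms, and division of a whole family by one nonzero tame number. The constructions below use a bounded number of such steps, and **no divisor depends on the block index $r$**. Hence all resulting vectors are tame. In particular, strict inequalities between their entries hold with a margin $n^{-O(1)}$.

### 4.1 Switching one block

The vector $y$ in the next lemma will be half the change of the minimizer when $s_r$ is switched. The vector $\psi$ will be half the change of the combined dual variable. Let $c:=W^{-2}$ in case A and $c:=W^{-1}$ in case B.

**Lemma 4.1.** *Fix a block and write $t=t_r$. There are $\psi\in\mathbb R^{N-1}$ and $y\in\mathbb R^N$ which vanish before the first and after the last ramp of the block, satisfy*

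$$
y+D^{\mathrm T}\psi=\begin{cases}0&\text{in case A},\\ \pi e_t&\text{in case B},\end{cases} \tag{4}
$$

*and have the following properties.*

*i) $Dy$ is a negative constant on each private ramp and each $E'$, a positive constant on each $E$, constant on each flank, and zero elsewhere. Moreover, $\|Dy\|_1=O(c)$.*

*ii) On each private ramp, $\psi\le0$ on the first edge and $\psi<0$ on the others.*

*iii) On each junction, $\psi=O(cw)$ and $\sum_E\psi_i>0>\sum_{E'\cup E}\psi_i$.*

*iv) In case A, $\psi$ is positive on the left flank with sum $\beta$, it is negative on the right flank with sum $-\beta$, and $\|\psi\|_\infty=O(1/W)$. In case B, $\|\psi\|_\infty\le\pi/2$.*

*Proof.* We prescribe $v=Dy$ from left to right and rescale at the end. Apart from the jump at $t$ in case B, relation (4) means $y_i=\psi_i-\psi_{i-1}$, so that $v_i=\psi_{i+1}-2\psi_i+\psi_{i-1}$. Off the ramps we put $v=0$.

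1\. *Left fork.* Put $v=-1$ on the private ramps and on $E'$, and $v=\gamma$ on $E=\{i_0,\dots,i_0+L-1\}$. Let $\psi_i:=\sum_{j<i}(i-j)v_j$. Then ii) holds in this fork, and $\psi\le-1$ on $E'$. With $Y_0:=-\psi_{i_0}>0$ and $Y_1:=-y_{i_0}>0$ we have

$$
\sum_E\psi_i=-Y_0L-Y_1\frac{L(L-1)}2+\gamma\,\frac{L^3-L}6 .
$$

Choose $\gamma$ such that this sum is $1$. Then the sum over $E'\cup E$ is negative, and $\gamma L\ge Y_0/L+2Y_1$.

Behind the junction, $y$ has the value $Y:=\gamma L-Y_1\ge Y_0/L+Y_1$. It follows that $\|v\|_1\le3Y$ and that $|\psi_i|\le LY$ for $i\le i_0+L$. We divide everything by $Y$. Behind the junction we then have

$$
y_i=1,\qquad \psi_i=i-i_*,\qquad i_*=t-\Lambda-W+O(w).
$$

2\. *Middle part.* In case A put $v=-\gamma'$ on the left flank, where

$$
\gamma':=\frac{2\psi_{t-\Lambda}+2\Lambda-1}{\Lambda^2}=O(1/W).
$$

Then $\psi_{t-\Lambda+j}=\psi_{t-\Lambda}+j-\gamma'j(j+1)/2$ for $0\le j\le\Lambda$. This gives $\psi_t=-\psi_{t-1}$ and $2\psi_{t-1}=\gamma'\Lambda-1>0$. By concavity, $\psi$ is positive on the left flank. Its sum $\Sigma$ over this flank is at least $\Lambda\psi_{t-\Lambda}/2$, which is of order $W^2$.

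In case B we keep $\psi_i=i-i_*$ up to $i=t-1$, and we put $y_t:=1$.

In both cases we continue by $\psi_{t+j}:=-\psi_{t-1-j}$, $j\ge0$, until the right fork begins. In case A this gives $v=\gamma'$ on the right flank. In front of the right fork we get

$$
y_i=1,\qquad\psi_i=i-i^*,\qquad i^*:=2t-1-i_*=t+\Lambda+W+O(w).
$$

In case B we have $(y+D^{\mathrm T}\psi)_t=1+2\psi_{t-1}=i^*-i_*$.

3\. *Right fork.* Put $v^0=1$ on $E$, and $v^0=-1000$ on $E'$ and on the private ramps. Let $\psi_i^0:=\sum_{j>i}(j-i)v_j^0$. With $\Phi(M):=(M^3-M)/6$ we have

$$
\sum_E\psi_i^0=\Phi(|E|)>0,\qquad \sum_{E'\cup E}\psi_i^0=\Phi(|E'\cup E|)-1001\,\Phi(|E'|)<0,
$$

because $|E'\cup E|\le8|E'|$. The sequence $\psi^0$ is concave up to the first edge of $E$. It is positive at that edge and negative somewhere on $E'$. Hence it is negative to the left of $E'$.

Let $I_1,I_2$ be the edge sets of the two ramps in Lemma 3.4 ii), and let $M_1,M_2$ be their midpoints. On the right fork we put

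$$
v:=N^{-4}v^0-\frac{\lambda_1}{|I_1|}1_{I_1}-\frac{\lambda_2}{|I_2|}1_{I_2},\qquad \psi_i:=\sum_{j>i}(j-i)v_j .
$$

This agrees with $i-i^*$ in front of the fork if

$$
\lambda_1+\lambda_2=1+N^{-4}\sum_jv_j^0,\qquad \lambda_1M_1+\lambda_2M_2=i^*+N^{-4}\sum_jjv_j^0 .
$$

By Lemma 3.4 ii), the solution is $\lambda_1=\frac89+o(1)$, $\lambda_2=\frac19+o(1)$. Both numbers are positive, so $v$ and $\psi$ have the required signs, and $\|v\|_1=O(1)$. On the junction, $\psi=N^{-4}\psi^0=O(N^{-2})$. In case B, concavity also gives $\psi_t\le\psi_i<0$ from $t$ up to the junction, so $\|\psi\|_\infty=\psi_{t-1}$.

4\. *Scaling.* So far $\|Dy\|_1=O(1)$. As the block has length $O(W)$, this implies $\|\psi\|_\infty=O(W)$. Multiplying by $\beta/\Sigma$ in case A and by $\pi/(i^*-i_*)$ in case B yields (4) and i)–iv).

Steps 1, 2 and 4 are the same in all blocks up to translation. The divisors $N^4$, $|I_1|$, $|I_2|$ and $M_2-M_1$ in step 3 do not depend on $r$ either. ∎

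### 4.2 Data with equal minima

Our data will be close to a simple profile built from a signal $T$. In case A this signal consists of tents,

$$
T:=\frac\pi2\sum_r\Theta^r,\qquad\Theta_i^r:=(\Lambda-|i-t_r|)_+ .
$$

In case B we put $T_{t_r+j}:=-\operatorname{sgn}(j)\,\pi(1-|j|/m)$ for $|j|<m$, and $T_i:=0$ elsewhere. Then $T+\pi\chi$ winds once around the circle near each $t_r$, in steps of size $\pi/m$.

We use the standard device of choosing primal and dual solutions first and reading off the data from the optimality condition.

**Proposition 4.2.** *There is a tame $f^0\in(\pi\mathbb Q)^N$, and there are vectors $x^s\in V_s$, $p^s$, $z^s$, jointly tame over all $s$, with the following properties.*

*i) We have $f^0-\theta_0^s-x^s=\alpha D^{\mathrm T}p^s+\beta D_2^{\mathrm T}z^s$, and this vector vanishes at the samples $1$ and $N$.*

*ii) $Dx^s$ is nonzero exactly on the ramps of $UZ_s$. There $p^s$ equals its sign, and elsewhere $|p_i^s|<1$. Likewise, $D_2x^s+\theta_2^s$ is nonzero exactly at the knots of $UZ_s$. There $z^s$ equals its sign, and elsewhere $|z_i^s|<1$.*

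*iii) The value $J^0:=J_s(x^s;f^0)$ does not depend on $s$.*

*iv) We have $\|f^0-T-2\alpha\chi\|=O(1/n)$ in case A, and $\|f^0-T-\pi\chi\|=O(1/n)$ in case B.*

*Proof.* Let $\psi^r,y^r$ be the vectors of Lemma 4.1. We omit the index $r$ when working in one block.

1\. *Primal vectors.* Define $x'$ by $x'_1=0$ and the following slopes:

- On a ramp private to the sign $\sigma$, put $Dx':=\sigma Dy$.
- On a junction with $Dy=-\gamma$ on $E'$, put $Dx':=\gamma$ on $E'$ and $Dx':=2\gamma+Dy$ on $E$.
- On the ramps of $U$, put $Dx':=\pi N^{-2}$.
- On all other edges, put $Dx':=0$.

Since $|E|\le8|E'|$, Lemma 4.1 i) gives $\|x'\|_\infty=O(nc+1/N)$. It also gives $\|y^r\|_1=O(cW)$. We set

$$
\begin{aligned}
&\text{case A:}&&\tau_r:=\frac\pi2+\frac{\langle x',y^r\rangle}{2\beta}=\frac\pi2+O(W^{-2}),&&\bar x:=x'+\sum_r\tau_r\Theta^r,\\
&\text{case B:}&&\tau_r:=\frac{\langle x',y^r\rangle}\pi-x'_{t_r}=O(n/W),&&\bar x:=x',
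\end{aligned} \tag{5}
$$

and $x^s:=\bar x+\sum_rs_ry^r$.

On a ramp private to $\sigma$, the slope of $x^s$ is zero if $s_r=-\sigma$, and it has sign $-\sigma$ if $s_r=\sigma$. On a junction the slope is $2\gamma$ throughout if $s_r=-1$. If $s_r=1$, it is zero on $E'$ and a positive constant on $E$. On the flanks it is $\pm\frac\pi2+o(1)$, so that in case A

$$
(D_2x^s+\theta_2^s)_{t_r}=-s_r\pi+o(1). \tag{6}
$$

Thus $x^s\in V_s$, and the supports are as claimed in ii). Moreover, every ramp edge and every knot other than the $t_r$ has a well-defined *sign*. It is the sign of $Dx^s$, respectively $D_2x^s$, for any $s$ in which this edge or knot occurs.

2\. *Splitting $\psi$.* Let $K_0$ be the common denominator of all $\psi_i^r/\pi$, and put $\delta_0:=\pi/(NK_0)$. In each block we define a vector $\zeta$ on the samples:

- On a private ramp, $\beta\zeta$ equals $-\delta_0$ at the first sample, $-2\delta_0$ at the second, and $\delta_0$ at the last.
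- On a junction with knots $i_1<i_2<i_3$, put $\beta\zeta_i:=\sum_{j=i}^{i_3-1}\psi_j+\delta_0(i_2-i)_+$ for $i_1\le i\le i_3$.
- On the flanks, put $\beta\zeta_i:=\sum_{j=i}^{t_r+\Lambda-1}\psi_j$.
- All other entries are zero.

Define $\varphi$ by $\alpha\varphi_i:=\psi_i-\beta(\zeta_i-\zeta_{i+1})$. Then

$$
\alpha D^{\mathrm T}\varphi+\beta D_2^{\mathrm T}\zeta=D^{\mathrm T}\psi . \tag{7}
$$

Nonzero sums of entries of $\psi$ have modulus at least $N\delta_0$. So Lemma 4.1 ii)–iv) gives the following signs. We have $\varphi<0$ on the private ramps and on $E'$, and $\varphi=0$ on $E$ and on the flanks. On a junction, $\zeta_{i_1}<0<\zeta_{i_2}$ and $\zeta_{i_3}=0$. In case A, $\zeta_{t_r\pm\Lambda}=0$ and $\zeta_{t_r}=-1$. Comparing with step 1, we obtain for all ramp edges and all knots other than $t_r$:

(∗) If the edge occurs for both values of $s_r$, then $\varphi=0$ there. If it occurs only for $s_r=\sigma$, then $\sigma\varphi$ is nonzero and has the sign of the edge. The same holds for knots, with $\zeta$ in place of $\varphi$.

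On the junctions, $\zeta=O(cw^2+w/N)=O(1/w)$. Together with Lemma 4.1 iv), and $\alpha>\pi/2$ in case B, this shows that $|\varphi_i|<1$ for all $i$ and $|\zeta_i|<1$ for all $i\ne t_r$.

3\. *Dual vectors and data.* Let $H:=\lfloor w/100\rfloor$. Put $p_i^0:=\sigma\,(1-j/H)_+$, where $j$ is the distance from $i$ to the nearest ramp edge of $U$ or of a block, and $\sigma$ is the sign of that edge. Define $z^0$ in the same way from the knots other than the $t_r$. By Lemma 3.4 i), these vectors have increments of modulus at most $1/H$. The only exception is the jump of $p^0$ from $1$ to $-1$ at $t_r$ in case A.

Let $\omega:=0$ in case A. In case B let $\omega_i:=-\sum_{j\le i}T_j$, increased by $\tau_r$ at each $i=t_r-1$. Then

$$
D^{\mathrm T}\omega=T+\sum_r\tau_r(e_{t_r}-e_{t_r-1}),\qquad\|\omega\|_\infty\le\frac{(m-1)\pi}2+o(1).
$$

With entrywise products, define

$$
\begin{aligned}
\bar p&:=p^0\Big(1-\sum_r|\varphi^r|\Big)+\frac\omega\alpha, & p^s&:=\bar p+\sum_rs_r\varphi^r,\\
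\bar z&:=z^0\Big(1-\sum_r|\zeta^r|\Big), & z^s&:=\bar z+\sum_rs_r\zeta^r .
\end{aligned}
$$

Let $f^0:=\bar x+\alpha D^{\mathrm T}\bar p+\beta D_2^{\mathrm T}\bar z$ in case A, and add $\pi\chi$ to this in case B. Then i) follows from (4) and (7), since $p^s$ and $z^s$ vanish near both ends of the signal.

For ii), let $|a|\le1$ and $|b|<1$. The number $a(1-|b|)+b$ equals $a$ if $|a|=1$ and $ab\ge0$, and otherwise its modulus is less than $1$. Different blocks have disjoint supports. So (∗) proves ii) except at the following places. In case A, $z^s_{t_r}=-s_r$, which agrees with (6). In case B, on the support of $\omega$ we have $p^0=0$ and

$$
\alpha|p_i^s|\le|\omega_i|+|\psi_i|\le\frac{m\pi}2+o(1)<\alpha .
$$

4\. *Equal minima.* By i) and ii),

$$
J_s(x^s;f^0)=\tfrac12\|f^0-\theta_0^s\|^2-\tfrac12\|x^s\|^2+\beta\langle z^s,\theta_2^s\rangle .
$$

If $s_r$ changes from $-1$ to $1$, this value changes by

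$$
-2\langle\bar x,y^r\rangle-2\pi\beta\quad\text{in case A},\qquad -2\langle\bar x,y^r\rangle+2\pi(\bar x_{t_r}+\tau_r)\quad\text{in case B}.
$$

In case A we have $\langle\Theta^r,y^r\rangle=-\langle D\Theta^r,\psi^r\rangle=-2\beta$. So both expressions vanish by (5), which proves iii).

5\. *Size of the data.* By (5), $\|\bar x-T\|_\infty=O(1/W)$ in case A, and $\|\bar x\|_\infty=O(n/W)$ in case B.

The increments of $\bar p-\omega/\alpha$ and of $\bar z$ are $O(1/w)$ at the $O(nw)$ indices on a junction or within $H+1$ of a knot. Elsewhere they are $O(1/W)$ by Lemma 4.1. The only exception is the jump of $p^0$ at $t_r$ in case A, which contributes $2\alpha\chi$ to $f^0$. The jump of $\psi$ in case B does not enter, because $p^0=0$ around it. Hence the squared norm in iv) is

$$
O\big(n/w+Nn^2/W^2\big)=O(n^{-2}).\qquad∎
$$

### 4.3 Breaking the tie

By tameness we can compute a tame $\mu\in\pi\mathbb Q\cap(0,1]$ with the following property for all $s$. The nonzero entries of $Dx^s$ and $D_2x^s+\theta_2^s$ have modulus at least $\mu$. At their zero entries, $\alpha(1-|p_i^s|)\ge\mu$ and $\beta(1-|z_i^s|)\ge\mu$, respectively. Our final signal is

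$$
f:=f^0+\delta g,\qquad\delta:=\mu N^{-3}. \tag{8}
$$

Since $\|g\|\le N$, Proposition 4.2 iv) also holds for $f$.

**Lemma 4.3.** *Let $h^s$ be the orthogonal projection of $g$ onto $V_s$. Then $x^s+\delta h^s$ is the minimizer of $J_s(\cdot\,;f)$, and*

$$
\min J_s(\cdot\,;f)=J^0+\frac{\delta^2}2\big(\|g\|^2-\|h^s\|^2\big).
$$

*Proof.* For $h\in\mathbb R^N$, let $\mathcal N(h)$ be the sum of $|(Dh)_i|$ over the edges outside the ramps of $UZ_s$, plus the sum of $|(D_2h)_i|$ over the samples which are not knots of $UZ_s$. Proposition 4.2 i)–iii) gives

$$
J_s(x^s+h;f)\ge J^0+\tfrac12\|h-\delta g\|^2+\mu\,\mathcal N(h). \tag{9}
$$

Equality holds if $h\in V_s$ and $4\|h\|_\infty\le\mu$, and in particular for $h=\delta h^s$.

For arbitrary $h$, let $h'\in V_s$ start at $h_1$ and have on each ramp the slope that $h$ has on the first edge of this ramp. Then $\|D(h-h')\|_\infty\le\mathcal N(h)$, so $\|h-h'\|\le N^{3/2}\mathcal N(h)$. As $g-h^s$ is orthogonal to $V_s$,

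$$
\delta\langle g-h^s,h\rangle=\delta\langle g-h^s,h-h'\rangle\le\mu\,\mathcal N(h).
$$

Hence the right side of (9) is at least $J^0+\frac{\delta^2}2(\|g\|^2-\|h^s\|^2)+\frac12\|h-\delta h^s\|^2$. ∎

## 5 Hardness of the cyclic problem

It remains to exclude all branches other than the $J_s$.

**Lemma 5.1.** *For the signal (8), every global minimizer of $J$ has a representative $x$ with $J(x)=J_s(x;f)$ for some $s$.*

*Proof.* Among any $w$ entries of a vector $h$, one has modulus at most $\|h\|/\sqrt w$. We use this repeatedly, together with $n/\sqrt w=o(1)$.

*Case A.* We have $f=T+2\alpha\chi+u$ with $\|u\|=O(1/n)$. Write the minimizer as $x=T+h$ with $\|h-2\alpha\chi\|_\infty\le\pi$. We compare the three terms of $J(x)$ with those of $J(T)$.

Since $|x_i-f_i|_\circ\ge|h_i-2\alpha\chi_i|-|u_i|$ and $\|\chi\|=\sqrt n$, the difference of the data terms is at least

$$
\tfrac12\|h-2\alpha\chi\|^2-\|u\|\,\|h-2\alpha\chi\|-\tfrac12\|2\alpha\chi+u\|^2\ \ge\ \tfrac12\|h\|^2-2\alpha\langle h,\chi\rangle-o(1)(1+\|h\|).
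$$

For $\mathrm{TV}_1$, consider an edge of a tent with lower sample $i$ and upper sample $j$. From $|a|_\circ\ge\min\{a,2\pi-a\}$ we get

$$
|x_j-x_i|_\circ\ge\frac\pi2+h_j-h_i-(2h_j-2h_i-\pi)_+ .
$$

The inequality $(2a-b)_+\le a_+^2/b$ for $b>0$ gives

$$
(2h_j-2h_i-\pi)_+\le\Big(2h_j-\frac{2\pi}3\Big)_++\Big(-2h_i-\frac\pi3\Big)_+\le\frac3{2\pi}(h_j)_+^2+\frac3\pi(-h_i)_+^2 .
$$

A peak is an upper sample twice and never a lower one. Any other sample has each role at most once. So these error terms sum to at most $\frac3\pi\|h\|^2$. The $w$ edges outside a foot $i$ of a tent contribute at least $|h_i|-\|h\|/\sqrt w$ to $\mathrm{TV}_1(x)$. Summing, we obtain

$$
\mathrm{TV}_1(x)\ge\mathrm{TV}_1(T)+2\langle h,\chi\rangle-\frac3\pi\|h\|^2-o(1)\|h\| .
$$

For $\mathrm{TV}_2$, choose for each tent four edges with $|(Dh)_i|\le2\|h\|/\sqrt w$: one among the $w$ edges before the tent, one on each flank, and one among the $w$ edges after it. The slopes of $T$ on these edges are $0,\frac\pi2,-\frac\pi2,0$. The triangle inequality for the slopes of $x$ on the circle gives

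$$
\mathrm{TV}_2(x)\ge n\Big(2\pi-\frac{12\|h\|}{\sqrt w}\Big)=\mathrm{TV}_2(T)-o(1)\|h\| .
$$

Altogether,

$$
0\ge J(x)-J(T)\ge\Big(\frac12-\frac{3\alpha}\pi\Big)\|h\|^2-o(1)(1+\|h\|).
$$

As $\alpha<\pi/6$, we conclude that $\|h\|=o(1)$. Hence all entries of $x-f$, $Dx$ and $D_2x$ lie in $(-\pi,\pi)$, except possibly $(D_2x)_{t_r}=-\pi+o(1)$. For these entries the optimal shift is $0$ or $2\pi$, which defines $s$.

*Case B.* We have $f=T+\pi\chi+u$ with $\|u\|=O(1/n)$. Take $x\in[-\pi,\pi]^N$, and let $\hat x_r$ be the maximum of $|x_i|$ over $|i-t_r|<m$. The moduli of $T+\pi\chi$ over these samples sum to $m\pi$.

Choosing a small entry of $x$ among the $w$ samples on either side of each such range, we find

$$
\mathrm{TV}_1(x)\ge2\sum_r\hat x_r-o(1)\|x\| .
$$

Using $|x_i-f_i|_\circ\ge\big||x_i|-|f_i|_\circ\big|$, we obtain

$$
\begin{aligned}
0\ge J(x)-J(0)&\ge\tfrac12\|x\|^2-\sum_i|f_i|_\circ|x_i|+\alpha\,\mathrm{TV}_1(x)\\
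&\ge\tfrac12\|x\|^2+(2\alpha-m\pi)\sum_r\hat x_r-o(1)\|x\| .
\end{aligned}
$$

Thus $\|x\|=o(1)$. Again all entries of $x-f$, $Dx$ and $D_2x$ lie in $(-\pi,\pi)$, except possibly $x_{t_r}-f_{t_r}=-\pi+o(1)$. There the optimal shift is $0$ or $2\pi$. ∎

We can now prove the main result.

**Theorem 5.2.** *Fix $\alpha,\beta\in\pi\mathbb Q$ with $\beta>0$, and fix $\eta$. Assume that*

- *$0<\alpha<\pi/6$ and $\eta>\pi/2+2\alpha$, or*
- *$\alpha>m\pi/2$ and $\eta>\pi/m$ for an integer $m\ge1$.*

*Then there is a constant $C$ such that the following problems are NP-hard for signals $f\in(\frac{2\pi}K\mathbb Z)^N$ with $K\le N^C$ and $d_\infty(f)\le\eta$.*

*i) Given also a rational number $\vartheta$ in binary, decide whether $\min J\le\pi^2\vartheta$.*

*ii) Compute a signal $x$ with $\max_id(x_i,x_i^*)\le N^{-C}$ for some global minimizer $x^*$ of $J$.*

*Proof.* Given an instance of Exact Cover by 3-Sets, construct the signal (8). It is tame and has length $N=n^{O(1)}$. So it is computed in polynomial time, and $K\le N^C$ for a suitable $C$. By Proposition 4.2 iv), $d_\infty(f)$ is at most $\pi/2+2\alpha+o(1)$ in case A, and at most $\pi/m+o(1)$ in case B.

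Since $J\le J_s$ for all $s$, Lemmas 5.1 and 4.3 give

$$
\min J=J^0+\frac{\delta^2}2\Big(\|g\|^2-\max_s\|h^s\|^2\Big).
$$

They also show that the global minimizers are, modulo $2\pi$, the signals $x^s+\delta h^s$ for which $\|h^s\|$ is maximal. By Proposition 3.2 and Lemma 3.4 iii), $\|h^s\|^2\le\Gamma$, with equality exactly if $s$ is an exact cover.

For i), put $\pi^2\vartheta:=J^0+\frac{\delta^2}2(\|g\|^2-\Gamma)$. The number $\vartheta$ is rational and computable in polynomial time. We have $\min J\le\pi^2\vartheta$ if and only if an exact cover exists.

For ii), fix in each block an edge of a ramp private to $+$. The absolute cyclic difference of $x^s+\delta h^s$ on this edge is zero if $s_r=-1$, and at least $\mu/2$ if $s_r=1$. Choose $C$ so large that $N^{-C}<\mu/8$. Then $s$ can be read off from $x$. If an exact cover exists, this $s$ is one, and that can be checked directly. ∎

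Finally we return to the hypotheses (H1) and (H2).

**Corollary 5.3.** *i) For $\alpha=5\pi$ and every fixed positive $\beta\in\pi\mathbb Q$, both problems of Theorem 5.2 are NP-hard for signals satisfying (H1).*

*ii) Let $\eta>\pi/2$ and $\varepsilon>0$. With $\alpha=\beta=\pi/(100N^2)$, both problems are NP-hard for signals satisfying (H2) and $d_\infty(f)\le\eta$.*

*iii) Let $\eta<\pi/2$ and $0<2\varepsilon\le\pi/2-\eta$. For data and parameters in $\pi\mathbb Q$ satisfying (H2) and $d_\infty(f)\le\eta$, the minimizer of $J$ can be computed exactly in polynomial time.*

*Proof.* Part i) is case B with $m=9$. Part iii) follows from Proposition 2.1 ii) and [9].

For ii), take the signal $f=T+f'$ of case A for $\alpha=\beta=\alpha_0:=\pi/100$. Then $\|f'\|_\infty\le3\alpha_0$. For $\lambda\in(0,1]$, let $J^\lambda$ be the functional with data $T+\lambda f'$ and parameters $\alpha=\beta=\lambda\alpha_0$. By Proposition 2.1 i), its minimizers have the form $T+\lambda h$ with $\|h\|_\infty\le9\alpha_0<\pi/8$.

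For $a\in\frac\pi2\mathbb Z$ and $|b|\le\pi/2$ we have $|a+\lambda b|_\circ-|a|_\circ=\lambda(|a+b|_\circ-|a|_\circ)$. So, for all such $h$,

$$
J^\lambda(T+\lambda h)=\lambda^2J^1(T+h)+(\lambda-\lambda^2)\,\alpha_0\big(\mathrm{TV}_1(T)+\mathrm{TV}_2(T)\big).
$$

Hence the minima and minimizers of $J^\lambda$ and $J^1$ determine each other by rescaling. Take $\lambda=N^{-2}$. The new data satisfy $d_\infty\le\pi/2+N^{-2}$, and the left side of (H2) is at most $1/N$. The number of levels and the required accuracy change only by polynomial factors. ∎

**Remark 5.4.** Theorem 5.2 ii) also limits iterative methods. Suppose the first $k$ iterates of a method can be computed in time polynomial in $N$, $K$ and $k$. Unless P = NP, their distance to the set of global minimizers cannot be bounded by $(NK)^ak^{-b}$, with constants $a,b>0$, on all signals of the theorem.

The minimal value behaves differently. Rounding a minimizer to $M$ equispaced levels increases $J$ by at most $\pi N(\pi+2\alpha+4\beta)/M$. The best signal on these levels is found by the usual dynamic program over pairs of neighboring samples in $O(NM^3)$ steps. So the minimum can be approximated to any inverse polynomial accuracy in polynomial time.

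## 6 Conclusions

We showed that the combined first and second order model of [2] is NP-hard already for one-dimensional quantized signals. This holds for all fixed positive $\alpha,\beta\in\pi\mathbb Q$ with $\alpha\notin[\pi/6,\pi/2]$. Unless P = NP, neither (H1) nor (H2) can be dropped if an efficient exact method is wanted. Under (H2) with sufficiently small $\varepsilon$, polynomial solvability persists if $\pi/8$ is replaced by any constant below $\pi/2$, and it fails for every constant above $\pi/2$.

Three questions remain open. The first is the range $\pi/6\le\alpha\le\pi/2$. The second is the pure second order model $\alpha=0$, where the constant pieces between our ramps are no longer enforced. The third is whether hardness persists for a fixed number of quantization levels, or for a fixed distance to the minimizer.
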